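\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\N}{\mathcal{N}}

\title{A short proof of posterior propriety for\\ dynamic item response models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic item response (DIR) models describe how the ability of an
examinee changes over a sequence of tests. Wang, Berger and Burdick,
who introduced them, placed improper priors on the growth rates and
precisions, and showed that the posterior is proper under a mild
condition on the data. Their proof rests on five lemmas, four of them
estimates of multiple integrals, which are established in a separate
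dissertation. A short, self-contained proof of the same theorem is
given here. One inequality for a scalar normal variable and one lower
bound on the variance of ability show that the likelihood is dominated
by a product of powers of the individual parameters. The integral of
this product is finite by inspection.
\end{abstract}

\section{Introduction}

\subsection{Background}
Item response models express the probability of a correct answer
through the ability of the examinee and the difficulty of the question.
For examinees who are tested on many occasions, \citet{WBB} proposed the
dynamic item response (DIR) model. In it, ability follows a state space
equation, and random effects allow for dependence among the answers
given on one day or in one test. Their analysis uses improper priors, so
the existence of the posterior distribution has to be proved. The output
of a Gibbs sampler cannot be relied on to reveal a failure
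[\citet{HC}].

For binary mixed models, conditions for propriety were given by
\citet{NM}, \citet{CSX} and \citet{RR}. \citet{MM} based such conditions
on exponential bounds for the first-stage likelihood. \citet{TM} treated
a beta-binomial model by finding likelihood bounds that factor into
functions of separate parameters. The last two devices both appear
below. The DIR model is not a mixed model of the usual form, however,
because its growth rates enter both the mean and the covariance of the
abilities, and do so nonlinearly.

\subsection{The propriety problem}
Call a test \emph{mixed} if it contains both a correct and an incorrect
answer. Theorem~1 of \citet{WBB} says that the DIR posterior is proper
when there are at least two individuals and each of them has two days
with at least two mixed tests apiece. The only earlier proof known to us
is the one in their Appendix~C. It bounds the joint density and then
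integrates out the unknowns in stages, using five lemmas whose proofs
are deferred to \citet{Wang}. The final stage is a fivefold integral
that couples two individuals. The argument is written out for the case
of exactly two tests on each selected day.

We keep the first step of that proof, which is to retain four mixed
tests per individual and bound their probabilities exponentially. The
rest is different. With the growth rate and precisions held fixed, the
latent variables are jointly normal, and the expectation of the
exponential bound is controlled by four standard deviations. A weighted
geometric mean then separates the parameters. No estimate of a multiple
integral is needed, the mean of the ability trajectory is never
computed, and any number of tests per day is covered at once.

\subsection{Preview}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:bayes}
the prior and posterior. Section~\ref{sec:ex} gives two examples on the
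role of the assumptions, and Section~\ref{sec:concl} notes some
extensions. The theorem and its complete proof are in
Appendix~\ref{app}, which depends only on Sections~\ref{sec:model}
and~\ref{sec:bayes}.

\section{The DIR model}\label{sec:model}

\subsection{The observation equation}
Individual $i=1,\ldots,n$ is tested on days $t=1,\ldots,T_i$ and takes
tests $s=1,\ldots,S_{i,t}$ on day $t$. Let $X_{i,t,s,l}\in\{0,1\}$ be
the score on item $l$ of such a test. Given the latent variables, the
scores are independent, and $X_{i,t,s,l}=1$ with probability
$F(M_{i,t,s}+\varepsilon_{i,t,s,l})$, where $F(x)=e^x/(1+e^x)$ and
\begin{equation}\label{obs}
M_{i,t,s}=\theta_{i,t}-a_{i,t,s}+\varphi_{i,t}+\eta_{i,t,s}.
\end{equation}
Here $\theta_{i,t}$ is the ability and $a_{i,t,s}$ is a known
difficulty. The item effects are
$\varepsilon_{i,t,s,l}\sim\N(0,\sigma^2)$, with $\sigma$ known, and the
daily effects are $\varphi_{i,t}\sim\N(0,\delta_i^{-1})$. The vector
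$\eta_{i,t}$ of test effects is $\N(0,\tau_i^{-1}\mathbf I)$ conditioned
to sum to zero; equivalently,
\begin{equation}\label{eta}
\eta_{i,t}\sim
\N\bigl(0,\ \tau_i^{-1}(\mathbf I-S_{i,t}^{-1}\mathbf 1\mathbf 1')\bigr).
\end{equation}

\subsection{The system equation}
Ability starts from $\theta_{i,0}\sim\N(\mu_i,V_i)$, with $\mu_i$ and
$V_i>0$ known, and evolves by
\begin{equation}\label{sys}
\theta_{i,t}=\theta_{i,t-1}+c_i(1-\rho\theta_{i,t-1})\Delta^+_{i,t}+w_{i,t},
\qquad w_{i,t}\sim\N(0,\phi^{-1}\Delta_{i,t}).
\end{equation}
The time lapses $\Delta_{i,t}>0$ and their truncations
$\Delta^+_{i,t}=\min\{\Delta_{i,t},\Delta_{T_{\max}}\}>0$ are known. The
constant $\rho$ is known and nonzero, as in \citet{WBB}, who center
ability at $\rho^{-1}$ and use the value $\rho=0.1180$. Given the growth
rates $c_i$ and the precisions $\delta_i,\tau_i,\phi$, all of the
$\theta_{i,0}$, $w_{i,t}$, $\varphi_{i,t}$, $\eta_{i,t}$ and
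$\varepsilon_{i,t,s,l}$ are independent.

\section{Bayesian formulation}\label{sec:bayes}

\subsection{Prior distributions}
The prior density of \citet{WBB} is
\begin{equation}\label{prior}
\phi^{-3/2}\prod_{i=1}^n\delta_i^{-3/2}\tau_i^{-3/2}\,I(c_i>0).
\end{equation}
We work with the standard deviations
\[
u_i=\delta_i^{-1/2},\qquad v_i=\tau_i^{-1/2},\qquad \omega=\phi^{-1/2}.
\]
Since $\delta_i^{-3/2}|d\delta_i|=2\,du_i$, and likewise for $\tau_i$
and $\phi$, the prior is constant in the positive variables
$c_i,u_i,v_i,\omega$.

\subsection{Posterior distribution}
Let $L_i(c_i,u_i,v_i,\omega)>0$ be the probability of the observed
scores of individual $i$, averaged over all latent variables. By
Tonelli's theorem, the normalizing constant of the joint posterior is a
constant multiple of
\begin{equation}\label{marg}
m(X)=\int_0^\infty\prod_{i=1}^n
\biggl\{\int_{(0,\infty)^3}L_i(c,u,v,\omega)\,dc\,du\,dv\biggr\}\,d\omega .
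\end{equation}
Propriety therefore means that $m(X)<\infty$. The auxiliary variables
that \citet{WBB} add for Gibbs sampling leave the probability of the
scores unchanged, so the same criterion applies to their augmented
posterior. Its verification is in Appendix~\ref{app}.

We write $f\lesssim g$, or $g\gtrsim f$, if $f\le Cg$ for a constant $C$
that depends only on the data and the known quantities of the model.

\section{Two examples}\label{sec:ex}
These examples show that neither $n\ge2$ nor $\rho\ne0$ can be omitted.
They are not used in the proof. In both, each individual has exactly two
test days and arbitrary scores. The index $i$ is suppressed.

Consider a set of parameter values on which
\begin{equation}\label{region}
u\ge1,\qquad v\le1,\qquad \E(\theta_1^2+\theta_2^2)\lesssim u^2 .
\end{equation}
By Markov's inequality there is a constant $K$ such that, with
probability at least $1/2$, $|\theta_t|\le Ku$ and $|\eta_{t,s}|\le K$
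for $t=1,2$ and all $s$. The density of $\varphi_t$ is $\gtrsim1/u$ on
$[-(K+1)u,(K+1)u]$. Hence, with probability $\gtrsim u^{-2}$, we also
have $|\theta_t+\varphi_t|\le1$ on both days. On this event every
$M_{t,s}$ is bounded, so the conditional probability of the scores is
bounded away from zero. Thus $L\gtrsim u^{-2}$ on the set.

If $n=1$, then (\ref{region}) holds on
$\{u\ge1,\ c\le1,\ v\le1,\ \omega\le u\}$, and so
$m(X)\gtrsim\int_1^\infty u\cdot u^{-2}\,du=\infty$.

If $\rho=0$ were allowed, then (\ref{region}) would hold on
$\{u\ge1,\ \omega\le1,\ v\le1,\ c\le u\}$. By the same computation, each
inner integral in (\ref{marg}) would be infinite for $\omega\le1$,
whatever the value of $n$.

\section{Conclusions and generalizations}\label{sec:concl}
The proof shows what each assumption contributes. Differences between
tests taken on the same day control $v_i$. The average levels on two
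days control $u_i$ and $c_i$, because from the second day on the
standard deviation of ability grows at least quadratically in $c_i$.
Each individual then has a factor $(1+\omega)^{-4/7}$ to spare, and a
product of two such factors is integrable.

The link enters the upper bound only through $F(x)\lesssim e^x$ and
$1-F(x)\lesssim e^{-x}$. The theorem therefore holds for any link with
these tails, including the probit. It also holds for any prior whose
density is at most a constant multiple of (\ref{prior}).

\appendix
\section{Posterior propriety}\label{app}

\begin{theorem}[Wang, Berger and Burdick]\label{thm}
Let $n\ge2$. Assume that every individual has at least two test days on
each of which at least two tests are mixed. Then, under the prior
\textup{(\ref{prior})}, the DIR model has a proper posterior.
\end{theorem}

Two elementary lemmas are used. From here on we fix one individual and
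suppress the index $i$. Expectations and variances are taken with
$c,u,v,\omega$ fixed, without conditioning on the scores.

\begin{lemma}\label{lem:normal}
If $Z$ is normal with any mean and with standard deviation $r$, then
$\E e^{-|Z|}\le2/(1+r)$.
\end{lemma}

\begin{proof}
The density of $Z$ is at most $1/(r\sqrt{2\pi})$, so
$r\E e^{-|Z|}\le2/\sqrt{2\pi}\le1$. Add to this the inequality
$\E e^{-|Z|}\le1$.
\end{proof}

\begin{lemma}\label{lem:var}
For $t\ge2$, \ $1+\Var(\theta_t)\gtrsim(1+c)^4+(1+c)^2\omega^2$.
\end{lemma}

\begin{proof}
Put $g_k=1-c\rho\Delta_k^+$, so that (\ref{sys}) reads
$\theta_k=g_k\theta_{k-1}+c\Delta_k^++w_k$. Then $\theta_t$ is an affine
function of the independent variables $\theta_0,w_1,\ldots,w_t$. Keeping
only the contributions of $\theta_0$, $w_{t-1}$ and $w_t$ to its
variance gives
\[
1+\Var(\theta_t)\ge\bigl\{1+V(g_1\cdots g_t)^2\bigr\}
+\bigl\{\Delta_{t-1}g_t^2+\Delta_t\bigr\}\omega^2 .
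\]
The expressions in braces are strictly positive polynomials in $c$, of
degrees $2t\ge4$ and $2$. A strictly positive polynomial $p$ of degree
$d$ satisfies $p(c)\gtrsim(1+c)^d$ on $[0,\infty)$, since the ratio of
the two sides is continuous, is positive and has a positive limit at
infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Choose two days $t<t'$ as in the hypothesis, so that $t'\ge2$. Number
the tests so that tests 1 and 2 are mixed on both days.

Given all the variables $M_{k,s}$ of (\ref{obs}), the scores are
independent. Since $F(x)\le e^x$, $1-F(x)\le e^{-x}$ and
$\E e^{\pm\varepsilon}=e^{\sigma^2/2}$, a score of 1 in test $s$ of day
$k$ has conditional probability $\lesssim e^{M_{k,s}}$, and a score of 0
has conditional probability $\lesssim e^{-M_{k,s}}$. The scores of a
mixed test obey both bounds, so their conditional probability is
$\lesssim e^{-|M_{k,s}|}$. For $k=t,t'$, put
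\[
A_k=\tfrac12(M_{k,1}+M_{k,2}),\qquad B_k=\tfrac12(M_{k,1}-M_{k,2}),
\]
and note that $|A_k|+|B_k|\le|M_{k,1}|+|M_{k,2}|$. Bounding the
probabilities of all other tests by 1, we obtain
\begin{equation}\label{four}
L\lesssim\E\exp\bigl(-|B_t|-|B_{t'}|-|A_t|-|A_{t'}|\bigr).
\end{equation}

The four variables in (\ref{four}) are jointly normal. Up to an additive
constant, $B_k$ equals $(\eta_{k,1}-\eta_{k,2})/2$. By (\ref{eta}), it
has variance $v^2/2$ and is uncorrelated with $\eta_{k,1}+\eta_{k,2}$.
Hence $B_t$, $B_{t'}$ and the pair $(A_t,A_{t'})$ are independent.
Moreover, given all latent variables except $\varphi_t$, the variable
$A_{t'}$ is fixed and $A_t$ is normal with standard deviation $u$. Apply
Lemma~\ref{lem:normal} to $B_t$ and $B_{t'}$, then conditionally to
$A_t$, and last to $A_{t'}$. The result is
\begin{equation}\label{sd}
L\lesssim\frac{1}{(1+v)^2(1+u)(1+r)},
\qquad\text{where } r^2=\Var(A_{t'})\ge u^2+\Var(\theta_{t'}).
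\end{equation}

Since $r\ge u$ and $(1+r)^2\ge1+\Var(\theta_{t'})$, Lemma~\ref{lem:var}
shows that
\[
1+r\ge1+u,\qquad 1+r\gtrsim(1+c)^2,\qquad 1+r\gtrsim(1+c)(1+\omega).
\]
Raise these inequalities to the powers $1/7$, $2/7$ and $4/7$, which sum
to 1, and multiply them. Substituting in (\ref{sd}) gives
\[
L\lesssim(1+v)^{-2}\,(1+u)^{-8/7}\,(1+c)^{-8/7}\,(1+\omega)^{-4/7}.
\]
This holds for every individual, and each of the first three factors is
integrable on $(0,\infty)$. By (\ref{marg}),
\[
m(X)\lesssim\int_0^\infty(1+\omega)^{-4n/7}\,d\omega,
\]
which is finite because $n\ge2$.
\end{proof}

\end{document}
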